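# A Tangent-Line Proof of the $f$-Divergence Dependency Bound for Fairness-Aware Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Fairness-aware learning* seeks classifiers whose predictions are nearly independent of a sensitive attribute. Fukuchi and Sakuma (2015) proved that, with probability at least $1-e^{-t}$, the dependency of a given classifier, measured by an $f$-divergence, is at most its empirical estimate plus a maximum mean discrepancy term plus $c\sqrt{2t/n}$. Their proof decomposes the error twice, bounds the pieces in two lemmas, and invokes Hoeffding's inequality for U-statistics. In this paper, we give a shorter proof that relies on no cited result. Replacing the convex generator by its tangent lines bounds the two empirical terms from below by a single statistic. The mean of this statistic is exactly the dependency, and one observation moves it by $O(1/n)$. The argument gives the full theorem with a constant that never exceeds $c$. For the total variation and Hellinger distances, the constant improves by an unbounded factor.

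## 1 Introduction

A classifier that screens loan or job applications should not base its output on attributes such as gender or ethnicity. An auditor can measure this dependency only on past applicants, whereas the decisions affect future ones. We therefore need an upper bound on the population dependency in terms of a finite sample.

Let $f$ be a classifier, and let $V$ be the sensitive part of its input $X$, called the *viewpoint*. Fukuchi and Sakuma [7] measure dependency by an $f$-divergence between the product of the marginal laws of $V$ and $f(X)$ and their joint law. They fit the ratio of these two laws by minimizing an empirical maximum mean discrepancy (MMD), and they plug the fitted ratio into the divergence. Their main result [7, Theorem 1] says that the true dependency exceeds this estimate by at most a multiple of the empirical MMD plus $O(\sqrt{1/n})$. The bound has no complexity term, although the ratio is fitted and evaluated on the same sample.

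**Our contributions.**

First, we give a short, self-contained proof of this theorem. Convexity enters through one fact: a convex function lies above its tangent lines. This fact removes the fitted ratio, identifies the mean of what remains, and bounds the influence of each observation. The elementary bounded differences inequality then finishes the argument, and we include its proof.

Second, the shorter argument gives a better constant. The original proof bounds separately two terms that partly cancel, and their combination is the intercept of a tangent line. If the probability ratio lies in $[1/K,K]$, keeping them together reduces the constant from $3K+1$ to $3$ for the total variation distance, and from order $K$ to order $\sqrt K$ for the Hellinger distance.

## 2 Related Works

The closest work is the original proof [7, Appendix C.1], and we are not aware of a later simplification. It first splits the error at the plug-in estimate formed with the true ratio. It then applies the subgradient inequality and splits again by inserting a U-statistic, which exposes the MMD. Two centered random terms remain. The range of each is bounded in its own lemma, and Hoeffding's inequality for U-statistics [8] is applied to their sum. We take from [7] the use of the subgradient inequality at the true ratio and the choice of test function in the MMD.

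Nguyen et al. [10] estimated $f$-divergences by maximizing a variational objective. The statistic in our proof is a paired-sample version of that objective, evaluated at the population maximizer. An objective of this form also appears in [7, Section 5.2], where it is used for optimization but not for the error bound. Ruderman et al. [12] and Birrell et al. [4] established dualities between such objectives and sums of a divergence and a discrepancy. Our first step is the easy direction of this kind of duality.

The bounded differences inequality is due to McDiarmid [9] and builds on Hoeffding [8] and Azuma [2]. Sreekar et al. [13] and Birrell [3] applied it to variational divergence estimators with a separate sample from each distribution. Xu et al. [14] applied it to independence statistics computed from paired samples. Ribero et al. [11] recently obtained two-sided error bounds for a kernel estimator of $f$-divergences, using sample splitting and smoothness assumptions.

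The tools used here are thus classical. Our contribution is the direct route from them to the theorem of [7], together with the resulting constant.

## 3 Problem Formulation

Let $X_1,\dots,X_n$, with $n\ge2$, be iid copies of an input $X\in\mathcal X=\mathcal V\times\mathcal W$, and let $V_i\in\mathcal V$ be the viewpoint of $X_i$. Fix a measurable hypothesis $f:\mathcal X\to\mathcal Y$. Write $Q$ for the law of $(V,f(X))$ and $P$ for the product of its marginals. The pairs $Z_{ij}=(V_i,f(X_j))$ satisfy

$$Z_{ii}\sim Q,\qquad Z_{ij}\sim P\quad(i\ne j).$$

### 3.1 Dependency Measures

Let $\phi:[0,\infty)\to[0,\infty]$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$. Nonnegativity of $\phi$ is the normalization made in [7], namely that $0$ is a subgradient at $1$. As in [7], we assume $P\ll Q$ and write $r^*=dP/dQ$. The dependency of $f$ is the $f$-divergence [1, 6]

$$D_\phi(f)=\int\phi(r^*)\,dQ.$$

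### 3.2 Tangent Lines

For each $u>0$, fix any subgradient $\partial\phi(u)$. No differentiability is needed. The tangent line at $u$ has slope $\partial\phi(u)$ and intercept

$$b(u)=\phi(u)-u\,\partial\phi(u).$$

By the definition of a subgradient,

$$L_u(w):=b(u)+w\,\partial\phi(u)\le\phi(w)\quad\text{for all }w\ge0,\text{ with equality at }w=u.\tag{1}$$

## 4 Divergence Estimation

### 4.1 The Estimator

Let $\mathcal G$ be a class of real functions on $\mathcal V\times\mathcal Y$. For a candidate ratio $r:\mathcal V\times\mathcal Y\to[0,\infty)$, define

$$D^r_{\phi,n}(f)=\frac1n\sum_{i}\phi(r(Z_{ii})),$$

$$D_{\mathrm{MMD},f,n}(r)=\sup_{g\in\mathcal G}\Bigg[\frac1{n(n-1)}\sum_{i\ne j}g(Z_{ij})-\frac1n\sum_i r(Z_{ii})\,g(Z_{ii})\Bigg].$$

The procedure of [7] chooses $r_n\ge0$ to minimize the empirical MMD plus an optional regularizer, and it reports $D_{\phi,n}(f)=D^{r_n}_{\phi,n}(f)$. We use no property of $r_n$ other than nonnegativity.

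### 4.2 Analysis of Estimation Error

**Theorem 1.** *Suppose that $\partial\phi(r^*)/a\in\mathcal G$ for some $a>0$, and that $c_\ell\le r^*\le c_u$ holds $Q$-almost surely, where $0<c_\ell\le1\le c_u<\infty$. Put*

$$A=\partial\phi(c_u)-\partial\phi(c_\ell),\qquad B=b(c_\ell)-b(c_u),\qquad\kappa=A+B/2.$$

*Then, for every $t>0$, with probability at least $1-e^{-t}$, all $r\ge0$ simultaneously satisfy*

$$D_\phi(f)\le D^r_{\phi,n}(f)+aD_{\mathrm{MMD},f,n}(r)+\kappa\sqrt{\frac{2t}{n}}.\tag{2}$$

*Moreover,*

$$\kappa\le c:=2\max\{\phi(c_\ell),\phi(c_u)\}+\partial\phi(c_u)c_u+\partial\phi(c_u)-2\partial\phi(c_\ell).\tag{3}$$

Taking $r=r_n$ and replacing $\kappa$ by $c$ gives exactly Theorem 1 of [7].

Appendix B contains the proof. It studies one statistic $T$, built from the tangents at the points $r^*(Z_{ij})$: the average slope over the pairs $i\ne j$, plus the average intercept over the pairs $i=j$. This statistic is at most the sum of the two empirical terms in (2). Its mean is $D_\phi(f)$, and one observation changes it by at most $2\kappa/n$.

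The two random terms of the original proof add up to $D_\phi(f)-T$. Working with $T$ from the start removes both decompositions and the symmetrized kernel. The two range lemmas are unnecessary because slope and intercept are monotone, and no result on U-statistics is used.

The reduction to $T$ loses nothing. If $\mathcal G=\{\partial\phi(r^*)/a\}$ and $r=r^*$, the two empirical terms in (2) sum to $T$. Any proof that covers all admissible $\mathcal G$ and $r$ must therefore bound the lower tail of $T$.

## 5 Consequences for Fairness-Aware Learning

### 5.1 Choice of the Divergence

Let $c_\ell=1/K$ and $c_u=K$ with $K>1$. Direct substitution gives the following constants for the four generators considered in [7]. The symbol $\sim$ refers to $K\to\infty$.

| Divergence | $\phi(u)$ | $b(u)$ | $\kappa$ | $c$ |
|---|---|---|---|---|
| Total variation | $\lvert u-1\rvert$ | $-\operatorname{sign}(u-1)$ | $3$ | $3K+1$ |
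| Hellinger | $(\sqrt u-1)^2$ | $1-\sqrt u$ | $\frac32(K^{1/2}-K^{-1/2})$ | $\sim3K$ |
| KL | $u-1-\ln u$ | $-\ln u$ | $K-K^{-1}+\ln K$ | $\sim5K$ |
| $\chi^2$ | $(u-1)^2/u$ | $2/u-2$ | $K^2-K^{-2}+K-K^{-1}$ | $\sim2K^2$ |

The comparison in [7], based on $c$, favors the Hellinger distance. With $\kappa$, total variation has the smallest constant of the four once $K>3+2\sqrt2$. Both rankings compare upper bounds only.

### 5.2 Choice of the Hypothesis

Here, as in the proof in [7], the ratio may depend on the sample but $f$ is fixed. The following example shows that this restriction cannot simply be dropped.

Let $V$ be uniform on $\{0,1\}$, and let $W$ be independent of $V$ and uniform on $[0,1]$. Set $f(v,w)=v$ if $w\le3/4$, and $f(v,w)=1-v$ otherwise. Then $r^*$ takes the values $2/3$ and $2$, and $D_\phi(f)=1/2$ for $\phi(u)=|u-1|$.

Now redefine $f$ to be $0$ at the $n$ sample points. This changes neither $r^*$ nor $D_\phi(f)$. However, $Z_{ij}=Z_{ii}$ for all $i,j$, so $r\equiv1$ makes both empirical terms vanish. The bound would then read $1/2\le c\sqrt{2t/n}$, which is false for large $n$.

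Applying the theorem to a learned hypothesis, as in [7, Sections 5 and 6], therefore requires control of the hypothesis class. For example, if $\mathcal F$ is finite and each member satisfies the assumptions, a union bound gives (2) for all $f\in\mathcal F$, with $t+\ln|\mathcal F|$ in place of $t$ under the square root.

## 6 Conclusions

We revisited the dependency bound of Fukuchi and Sakuma and obtained two results. (1) The bound follows from the tangent-line inequality and one application of bounded differences. (2) Its constant can be replaced by the range of the tangent slopes plus half the range of the intercepts, which is never larger and can be much smaller.

## Appendix A: The Bounded Differences Inequality of McDiarmid

For completeness, we give the standard proof of the only concentration inequality we use. The variance argument in it is the usual proof of Hoeffding's lemma [5, Lemma 2.2].

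**Lemma 1** (McDiarmid [9])**.** *Let $T$ be a real measurable function of independent variables $X_1,\dots,X_n$. Suppose that changing one argument changes $T$ by at most $2\kappa/n$. Then, for every $t>0$,*

$$\Pr\big\{\mathbb ET-T>\kappa\sqrt{2t/n}\big\}\le e^{-t}.$$

*Proof.* The function $T$ is bounded. It is constant if $\kappa=0$, so assume $\kappa>0$. Let $T_k$ be $T$ with $X_{k+1},\dots,X_n$ integrated out, and put $\xi_k=T_{k-1}-T_k$. Then $\mathbb ET-T=\sum_k\xi_k$.

Fix $X_1,\dots,X_{k-1}$. As a function of $X_k$, the variable $\xi_k$ has mean zero and lies in an interval of length $2\kappa/n$. The function $\psi(\lambda)=\ln\mathbb E_{X_k}e^{\lambda\xi_k}$ thus has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\xi_k$ under the law reweighted by $e^{\lambda\xi_k-\psi(\lambda)}$. This variance is at most $(\kappa/n)^2$, since $\xi_k$ is within $\kappa/n$ of the midpoint of the interval. Hence $\psi(\lambda)\le\lambda^2\kappa^2/(2n^2)$.

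Integrating over $X_n,\dots,X_1$ in turn gives $\mathbb Ee^{\lambda(\mathbb ET-T)}\le e^{\lambda^2\kappa^2/(2n)}$. With $\lambda=\sqrt{2nt}/\kappa$, Markov's inequality bounds the stated probability by $e^{t-2t}=e^{-t}$. ∎

## Appendix B: Proof of Theorem 1

Let $\rho_{ij}$ be $r^*(Z_{ij})$ clipped to $[c_\ell,c_u]$. Since $P\ll Q$, almost surely $\rho_{ij}=r^*(Z_{ij})$ for all $i,j$. Define

$$T=\frac1{n(n-1)}\sum_{i\ne j}\partial\phi(\rho_{ij})+\frac1n\sum_i b(\rho_{ii}).$$

*Lower bound.* Take $g=\partial\phi(r^*)/a$ in the MMD and write $r_i=r(Z_{ii})$. By (1), almost surely, every $r\ge0$ satisfies

$$D^r_{\phi,n}(f)+aD_{\mathrm{MMD},f,n}(r)\ \ge\ \frac1{n(n-1)}\sum_{i\ne j}\partial\phi(\rho_{ij})+\frac1n\sum_i\big[\phi(r_i)-r_i\,\partial\phi(\rho_{ii})\big]\ \ge\ T.$$

*Mean.* Since $dP=r^*dQ$, the equality case of (1) gives

$$\mathbb ET=\int\partial\phi(r^*)\,dP+\int b(r^*)\,dQ=\int\big[r^*\partial\phi(r^*)+b(r^*)\big]\,dQ=D_\phi(f).$$

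*Differences.* For $0<u<u'$, (1) shows that the affine function $L_{u'}-L_u$ is nonpositive at $u$ and nonnegative at $u'$. Its slope is therefore nonnegative, and its value at $0$ is nonpositive. So $\partial\phi$ is nondecreasing and $b$ is nonincreasing, and on $[c_\ell,c_u]$ they vary by $A$ and $B$, respectively. One observation enters $2(n-1)$ terms of the first sum in $T$ and one term of the second. Changing it thus moves $T$ by at most $(2A+B)/n=2\kappa/n$.

Lemma 1 now gives $D_\phi(f)\le T+\kappa\sqrt{2t/n}$ with probability at least $1-e^{-t}$. Together with the lower bound, this proves (2).

Finally, $L_{c_\ell}(1)\le\phi(1)=0$ gives $b(c_\ell)\le-\partial\phi(c_\ell)$, and $\phi(c_u)\ge0$ gives $-b(c_u)\le c_u\,\partial\phi(c_u)$. Hence

$$\kappa\le A+B\le\partial\phi(c_u)c_u+\partial\phi(c_u)-2\partial\phi(c_\ell)\le c,$$

which is (3). ∎
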